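# Tight Search-Loss Bounds for PHS\* on Random Policy Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

PHS\* is the variant of Policy-guided Heuristic Search that extrapolates the probability of a path to the estimated depth of the solution. Orseau and Lelis (2021) asked when it should outperform their admissible variant $\mathrm{PHS}_h$. We answer this question for random trees of depth $D$ with unit losses. The heuristic is the exact remaining depth, and the policy vectors at the nodes are i.i.d., bounded away from zero and non-degenerate. The solutions are the leaves whose probability passes a threshold, indexed by a difficulty $r\ge0$ for which the best possible search loss is $D^{1+r+o(1)}$. With high probability, $\mathrm{PHS}_h$ and LevinTS expand exponentially many nodes. PHS\* expands $D^{2+o(1)}$ nodes when $r<1$, and $\exp(D^{1-o(1)})$ nodes when $r>1$. The exponent 2 depends neither on the branching factor nor on the distribution of the policy. It is a lower bound for PHS\* even when every leaf is a solution. Yet no algorithm that must expand parents before children reaches an equally probable leaf with a smaller exponent.

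## 1 Introduction

We study how many nodes a policy-guided search must expand to solve a deterministic single-agent problem. Levin Tree Search (LevinTS) (Orseau et al., 2018) bounds this number by the length of a solution divided by its probability. Policy-guided Heuristic Search (PHS) (Orseau and Lelis, 2021) extends the bound to searches that also use a heuristic.

PHS has two variants. $\mathrm{PHS}_h$ uses the heuristic to estimate the length of a solution. PHS\* also estimates the probability of the solution, by assuming that the remaining steps will be as likely on average as the past ones. PHS\* was the only algorithm to solve all the test problems of that paper, and it remains a standard baseline. Orseau and Lelis asked for bounds that explain when it beats $\mathrm{PHS}_h$. Later work tightened the cost function of LevinTS and obtained exponential speedups from an additional guide, the rerooter (Orseau et al., 2024, 2026). We know of no earlier bound specific to PHS\*.

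We analyze PHS\* on trees in which each node draws its policy vector independently from a fixed distribution (Assumption 1). The heuristic is the exact distance to depth $D$. A leaf is a solution if it is probable enough, and a parameter $r$ sets the threshold. For $r=0$ every leaf is a solution. The following search losses hold with probability tending to 1.

| | $0\le r<1$ | $r>1$ |
|---|---|---|
| LevinTS, $\mathrm{PHS}_h$ (Proposition 2) | $e^{\Theta(D)}$ | $e^{\Theta(D)}$ |
| **PHS\*** (Theorems 10 and 12) | $D^{2+o(1)}$ | $\exp(D^{1-o(1)})$ |
| Best search algorithm (Proposition 6) | $D^{1+r+o(1)}$ | $D^{1+r+o(1)}$ |

The middle row is our contribution. It shows how far the PHS guarantee can be improved for PHS\* on these trees: from exponential to quadratic, and no further. Together with the last row, it also shows how far the algorithm itself can be improved.

Search in trees with independent edge costs goes back to Karp and Pearl (1983). Aldous (1992) found the speed of best-first search with an *additive* evaluation function, and Stacey (1999) studied its optimality. Pemantle (2009) bounded the cost of finding a near-optimal path in terms of a survival probability, whose asymptotics were found by Gantert, Hu and Shi (2011). The last row of the table follows by their methods, and we claim no novelty for it.

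These methods use a fixed exchange rate between cost and depth. PHS\* ranks nodes by a *ratio*, so its exchange rate is set by its own past and drifts toward a critical value. This resembles invasion percolation (Wilkinson and Willemsen, 1983; Angel et al., 2008). Our main task is to find the speed of this drift.

## 2 Notation and Background

We follow the notation of Orseau and Lelis (2021). The root is $n_0$, and a node $n$ has depth $d(n)$. Every expansion has loss 1, so the path loss is $g(n)=d(n)+1$ and the search loss $L$ is the number of expansions. The probability $\pi(n)$ is the product of the conditional probabilities on the path to $n$. Define

$$c(n)=-\ln\pi(n),\qquad a(n)=\frac{c(n)}{g(n)},\qquad f_x(n)=x\,g(n)-c(n).$$

We call $a(n)$ the *average* of $n$, and $f_x(n)$ its *slack* at slope $x$. Thus $f_x(n)\ge0$ if and only if $a(n)\le x$. A *ray* from $n$ is an infinite descending path $n=n^0,n^1,n^2,\dots$ We write $y^+=\max\{y,0\}$ and $y^-=(-y)^+$.

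**Assumption 1 (Random policy).** Every node has $b\ge2$ children. The vectors $(p_1,\dots,p_b)$ of conditional probabilities at the different nodes are i.i.d., and $p_j\ge e^{-B}$ for a constant $B$. If $p_{\max}$ is the essential supremum of $\max_jp_j$, then $\mathbb E\,|\{j:p_j=p_{\max}\}|<1$.

Assumption 1 is in force throughout, and the distribution does not depend on $D$. The last condition holds whenever the $p_j$ have no atoms. An example is $(p,1-p)$ with $p$ uniform on $[0.1,0.9]$. The condition excludes the uniform policy.

### 2.1 Background

Best-first search (BFS) repeatedly expands a queued node of least value. We break ties by a fixed total order on the nodes. PHS is BFS with the value $\varphi=\eta g/\pi$, for a heuristic factor $\eta\ge1$. Given a heuristic $h$, the values used by LevinTS, $\mathrm{PHS}_h$ and PHS\* are respectively

$$\frac g\pi,\qquad\frac{g+h}{\pi},\qquad\frac{g+h}{\pi^{1+h/g}}.$$

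The costs $c(n)$ form a branching random walk. Let $\psi(t)=\ln\mathbb E\sum_jp_j^t$. Under Assumption 1 there is $\theta>0$ with $\psi(\theta)=\theta\psi'(\theta)$ (Gantert et al., 2011, Example 1.4). Writing $\varpi=3.14\ldots$, set

$$\gamma=-\psi'(\theta)\in(0,B),\qquad\kappa=\varpi\sqrt{\theta\psi''(\theta)/2}>0.$$

Let $q(x)$ be the probability that some ray from the root has $c(n^s)\le xs$ for all $s$. Theorem 1.2 of Gantert et al. (2011) states that

$$\ln q(\gamma+\varepsilon)\sim-\kappa/\sqrt\varepsilon\qquad\text{as }\varepsilon\downarrow0.\tag{1}$$

The sums $\sum_{d(n)=d}e^{-\theta(c(n)-\gamma d)}$ form a non-negative martingale of mean 1, which tends to 0 almost surely (Lyons, 1997). This and the maximal inequality give

$$\min_{d(n)=d}\big(c(n)-\gamma d\big)\to\infty\quad\text{almost surely},\tag{2}$$

$$\Pr\big(\exists n:\ c(n)-\gamma d(n)\le-y\big)\le e^{-\theta y}.\tag{3}$$

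We use no other facts about branching random walks.

### 2.2 Definition of the Search Problem

For $r>0$ define

$$x_r=\gamma+\Big(\frac{\kappa}{r\ln D}\Big)^2,$$

and let $x_0=\infty$. In the problem $\mathcal P(D,r)$, the tree is cut at depth $D$ and all states are distinct. The solutions are the nodes $n$ of depth $D$ with $a(n)\le x_r$. The heuristic is $h(n)=D-d(n)$. It is admissible and consistent, and it is perfect when $r=0$.

A *search algorithm* expands nodes $v_1=n_0,v_2,\dots$, each after its parent. It sees the vector of a node only when it expands that node, and it must expand the solution it returns. It may be randomized, and it may know $D$, $r$ and the distribution. We will often use *freshness*: given everything seen when $v_i$ is chosen, the subtree of $v_i$ has the law of the whole tree.

We write w.h.p. for "with probability tending to 1 as $D\to\infty$". A bound such as $L\le D^{\alpha+o(1)}$ w.h.p. means that $L\le D^{\alpha+\delta}$ w.h.p. for each fixed $\delta>0$.

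It is convenient to run algorithms forever on the infinite tree. For BFS, deleting the nodes deeper than $D$ from this *infinite run* reproduces the run on the cut tree, up to the first solution. Indeed, a node that is least in the whole queue is also least among the queued nodes of depth at most $D$.

On $\mathcal P(D,r)$ we have $g+h=D+1$, so the value used by PHS\* is $(D+1)e^{(D+1)a(n)}$. Hence **PHS\* is BFS ordered by $a(n)$**, and its infinite run does not depend on $D$.

**Proposition 2 (No extrapolation).** Any BFS whose values lie between $1/\pi(n)$ and $(D+1)/\pi(n)$ expands $e^{\Theta(D)}$ nodes on $\mathcal P(D,r)$ w.h.p. This includes LevinTS and $\mathrm{PHS}_h$.

*Proof.* By (2), w.h.p. all nodes of depth $D$ have value at least $e^{\gamma D}$. All nodes of depth less than $(\gamma D-\ln(D+1))/B$ have a smaller value, so they are expanded first. The cut tree has fewer than $b^{D+1}$ nodes. ∎

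## 3 Bounds for All Search Algorithms

As in Aldous (1992), we measure a subtree by the best guarantee that one of its rays offers. The *margin* of $n$ at slope $x$ is

$$W_x(n)=\max_{\text{rays from }n}\ \inf_{s\ge1}\big(f_x(n^s)-f_x(n)\big).$$

The maximum is attained by compactness. The margin depends only on the subtree of $n$, and $\Pr(W_x\ge0)=q(x)$. We only take margins at slopes $x\le B$, so that $W_x\le B$. For a set $I$ of steps, define

$$m(x)=\mathbb E\,W_x^+,\qquad K(x)=-\ln m(x),\qquad S_x(I)=\sum_{i\in I}W_x^+(v_i).$$

The function $m$ is non-decreasing, and by (1) it vanishes for $x\le\gamma$.

**Lemma 3 (Margins).** Let $\gamma<x\le B$.

(a) $K(\gamma+\varepsilon)\sim\kappa/\sqrt\varepsilon$. In particular, $m(x_r)=D^{-r+o(1)}$ for $r>0$.

(b) $\Pr(W_x<-jB)\le\exp(-q(x)b^j)$ for all integers $j\ge0$.

(c) If $v$ descends from $u$, then
$$f_x(v)-W_x^-(v)\le f_x(u)+\sum_nW_x^+(n),$$
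where the sum is over the path from $u$ to the parent of $v$.

(d) The BFS that expands the node of largest $f_x$ satisfies $f_x(v_i)\ge S_x([1,i))-W_x^-(n_0)$.

(e) The function $m$ is convex on $(\gamma,B)$. Let $\Lambda=m'/m$, with $m'$ the right derivative. For $y\ge0$ with $x+y<B$,
$$1/\Lambda(x+y)\le1/\Lambda(x)+y.\tag{4}$$
As $\varepsilon\downarrow0$, we have $\varepsilon\Lambda(\gamma+\varepsilon)\to\infty$ and $\ln\Lambda(\gamma+\varepsilon)=o(K(\gamma+\varepsilon))$.

*Proof.* (a) For $y\ge0$ we have $W_x\ge W_{x-y}+y$, so $y\,q(x-y)\le m(x)\le B\,q(x)$. Take $x=\gamma+\varepsilon$ and $y=\varepsilon^2$, and apply (1).

(b) If one of the $b^j$ nodes that lie $j$ levels below $n$ has a non-negative margin, then $W_x(n)\ge-jB$.

(c) For a child $n'$ of $n$,
$$f_x(n')-W_x^-(n')\le f_x(n)+W_x(n)=\big(f_x(n)-W_x^-(n)\big)+W_x^+(n).$$
Sum this along the path.

(d) Let $y_i=\inf_{j\ge i}f_x(v_j)$. After step $i$, the queue always contains a node of each ray from $v_i$. Hence $y_{i+1}\ge f_x(v_i)+W_x(v_i)$. Since $y_i=\min\{f_x(v_i),y_{i+1}\}$, we get $y_{i+1}\ge y_i+W_x^+(v_i)$ and $y_1\ge-W_x^-(n_0)$.

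(e) Run the algorithm of (d) at slope $x$, and consider the affine function $A(z)=\mathbb Ef_z(v_{M+1})$. By (c) and freshness,
$$A(z)\le M\,m(z)+z+\mathbb EW_z^-$$
for all $z\in(\gamma,B)$. By (d), $A(x)\ge M\,m(x)-\mathbb EW_x^-$. These expectations are finite by (b). Write $x$ as a convex combination of two slopes, divide by $M$ and let $M\to\infty$. This proves convexity.

Convexity gives $m(x+y)\le m(x)+y\,m'(x+y)$ and $m'(x+y)\ge m'(x)>0$, which imply (4). For $x=\gamma+\varepsilon$ and a fixed $\delta\in(0,1)$, it also gives
$$1-\frac{m(x-\delta\varepsilon)}{m(x)}\le\delta\varepsilon\Lambda(x)\le\frac{m(x+\delta\varepsilon)}{m(x)}.$$
By (a), the left side tends to 1 and the right side is at most $e^{(\delta/2+o(1))K(x)}$. Let $\delta\to0$. ∎

Each term of $S_x(I)$ has mean $m(x)$. The terms are dependent because the subtrees are nested, but their sum is still concentrated.

**Lemma 4 (Concentration).** There is a constant $C=C(b,B)$ with the following property. Suppose that $1/M\le\zeta\le1/2$, that $x+\zeta\le B$ and that $q(x-\zeta)\ge1/M$. For any search algorithm, with probability at least $1-C/M^2$, all intervals of steps $I\subseteq[1,M]$ satisfy

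$$(1-\zeta)|I|\,m(x-\zeta)-\mathcal E\ \le\ S_x(I)\ \le\ (1+\zeta)|I|\,m(x+\zeta)+\mathcal E,$$

where $\mathcal E=C\zeta^{-2}\ln^2M$.

*Proof.* By Lemma 3(b), there is $Q=O(\ln M)$ such that $\Pr(W_z<-Q)\le M^{-3}$ for all $z\ge x-\zeta$. Let $H=\lceil Q/\zeta\rceil$. Define $U_z(n)$ like $W_z(n)$, but with $s$ restricted to $1\le s\le H$. Then $W_z\le U_z$.

Choose a maximizing path for $U_z(n)$ by looking only at these $H$ levels, and let $v$ be its endpoint. Raising the slope by $\zeta$ adds $\zeta H\ge Q$ to the slack of $v$ relative to $n$. So $W_{z+\zeta}(v)\ge-Q$ implies $W_{z+\zeta}(n)\ge U_z(n)$. Therefore $\Pr(U_z>W_{z+\zeta})\le M^{-3}$.

It follows that $\mathbb EU_x^+\le m(x+\zeta)+BM^{-3}$, while $\mathbb EU_{x-\zeta}^+\ge m(x-\zeta)$. Also, with probability at least $1-M^{-2}$,
$$U_{x-\zeta}(v_i)\le W_x(v_i)\le U_x(v_i)\qquad\text{for all }i\le M.$$

Now split the expanded nodes into $H$ classes by their depth modulo $H$. The variable $U_z(n)$ depends on the *block* of vectors at relative depths $0,\dots,H-1$ below $n$. Within a class these blocks are disjoint, and the algorithm has seen nothing of a block when it chooses its top node. Reveal each block in full to an observer at that moment. The next node of the class is chosen from information that is independent of its own block. Hence the values $U_z^+$ in a class, listed in order of expansion, are i.i.d. We pad a finite list with independent copies.

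By the Chernoff bound, a sum of $j$ i.i.d. variables in $[0,B]$ with mean $\mu$ differs from $j\mu$ by more than $\zeta j\mu+A$ with probability at most $2e^{-\zeta A/(2B)}$. Take $A=O(\zeta^{-1}\ln M)$ large enough for a union bound over the two slopes, the $H$ classes and the at most $M^2$ ranges of each list. Summing over the classes gives a total error $HA+O(1)=O(\zeta^{-2}\ln^2M)$. ∎

**Lemma 5 (Reach).** Fix $r,\sigma>0$. For any search algorithm, w.h.p. every step $i\le D^\sigma$ with $a(v_i)\le x_r$ satisfies $g(v_i)\le D^{(\sigma-r)^++o(1)}$.

*Proof.* Fix $r'\in(0,r)$ and let $z=x_{r'}$. At such a step, Lemma 3(c) gives
$$(z-x_r)\,g(v_i)\le f_z(v_i)\le B+W_z^-(v_i)+S_z([1,D^\sigma]).$$
By Lemma 3(b), freshness and a union bound, w.h.p. all the terms $W_z^-(v_i)$ are $O(\ln D)$. By Markov's inequality, w.h.p. the sum is at most $D^{\sigma-r'+o(1)}$. Finally, $z-x_r=\Theta(1/\ln^2D)$. Let $r'\uparrow r$. ∎

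**Proposition 6 (Best possible loss).** Fix $r\ge0$. On $\mathcal P(D,r)$, every search algorithm has $L\ge D^{1+r-o(1)}$ w.h.p. One algorithm, which knows neither $r$ nor the distribution, finds a solution with $L\le D^{1+r+o(1)}$ w.h.p.

*Proof.* The lower bound is trivial for $r=0$. For $r>0$, apply Lemma 5 with any $\sigma<1+r$.

For the upper bound, interleave the algorithms of Lemma 3(d) for the slopes $j/\ln^3D$, where $1\le j\le\ln^4D$. Fix $r'>r$ and $\delta>0$, and consider the slope $z$ nearest to $x_{r'}$. Lemma 4 with $\zeta=\ln^{-3}D$ and $M=\lceil D^{1+r'+\delta}\rceil$ gives $S_z([1,M])\ge D^{1+\delta-o(1)}$ w.h.p. Also $W_z^-(n_0)=O(\ln D)$ w.h.p.

By Lemma 3(d), $f_z(v_{M+1})>B(D+1)$, so this copy reaches depth $D$ within $M$ steps. Its first node $n$ of depth $D$ has $f_z(n)\ge-O(\ln D)$. Hence $a(n)\le z+O(\ln D/D)\le x_r$, and $n$ is a solution. ∎

In particular, solutions exist w.h.p. for every fixed $r$. Each interleaved copy is itself an instance of PHS, with $\eta=(D+1)e^{zh}/g$.

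## 4 The Search Loss of PHS\*

From now on, $v_1,v_2,\dots$ is the infinite run of PHS\*.

We first give an informal picture, on which no proof relies. While PHS\* expands nodes of average close to $x$, it behaves like the algorithm of Lemma 3(d). An expansion then gains about $m(x)$ in slack and about $m'(x)$ in depth. The gain in slack lowers the average by $m(x)/g$. Thus $dg/dx\approx-g\,m'(x)/m(x)$, which means that $g\,m(x)$ stays roughly constant. One more level at depth $g$ then costs $1/m'(x)=g^{1+o(1)}$ expansions, and the total is quadratic.

### 4.1 Commitments

For $k\ge0$, let $a^{(k)}(n)=(c(n)-k)/g(n)$. Define the *drop*

$$\Delta_k(n)=\Big(a^{(k)}(n)-\min_{\text{rays from }n}\ \sup_{s\ge1}a^{(k)}(n^s)\Big)^+,\qquad\Delta=\Delta_0.$$

Write $a=a(n)$ and $g=g(n)$. The inequality $a^{(k)}(n^s)\le y$ is equivalent to $f_y(n^s)\ge-k$. So for $z>0$, we have $\Delta_k(n)\ge z$ if and only if $W_{a-k/g-z}(n)\ge zg$. Since margins increase with the slope,

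$$\frac{W^+_{a-B/g}(n)}g\le\Delta(n)\le\frac Bg,\qquad\Delta_k(n)\le\min\Big\{\Delta(n),\ \frac{W^+_{a-k/g}(n)}g\Big\}.\tag{5}$$

Let $Z_i=\sup_{j\ge i}a(v_j)$.

**Lemma 7 (Commitments).**

(a) $Z_i-Z_{i+1}=\Delta(v_i)$. If this is positive, then $Z_i=a(v_i)$ and all later expanded nodes descend from $v_i$.

(b) If $Z_{i+1}>x$, then $W_x^+(v_i)\le\Delta(v_i)\,g(v_i)$.

(c) Almost surely, $Z_i>\gamma$ for all $i$, and $Z_i\to\gamma$.

*Proof.* (a) Let $\Gamma$ be the minimum of $\sup_{s\ge1}a(n^s)$ over the rays from $v_i$. After step $i$ the queue always meets each of these rays, so $Z_{i+1}\le\Gamma$. If $Z_{i+1}\ge a(v_i)$, both sides of the claimed identity are 0.

Otherwise $Z_i=a(v_i)$. The other nodes queued at step $i$ have average at least $a(v_i)$, so they are never expanded. All later nodes therefore descend from $v_i$, and by König's lemma they contain a ray from $v_i$. Thus $Z_{i+1}=\Gamma$.

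(b) Suppose that $w=W_x(v_i)>0$. Some ray satisfies $c(n^s)\le c(v_i)-w+xs$ for all $s\ge1$. Hence
$$Z_{i+1}\le\Gamma\le\max\{a(v_i)-w/g(v_i),\ x\}.$$
Since $Z_{i+1}>x$, we get $Z_i-Z_{i+1}\ge w/g(v_i)$.

(c) The expanded nodes contain a ray, and by (2) its averages eventually exceed $\gamma$. So $Z_i>\gamma$. Now suppose that $Z_i>x$ for all $i$, for some rational $x\in(\gamma,B)$. Since $g(v_i)\le i$, parts (a) and (b) give $\sum_iW_x^+(v_i)/i\le B$. But Lemma 4 with a small fixed $\zeta$, together with the Borel–Cantelli lemma, gives $S_x((M/2,M])=\Omega(M)$ almost surely. This is a contradiction. ∎

An expanded node with a positive drop is a *commitment*. Commitments play the role of the outlets of invasion percolation. By Lemma 7 there are infinitely many, $u_1,u_2,\dots$, and they lie on one ray, the *backbone*. Write $a_j=a(u_j)$ and $g_j=g(u_j)$. Then $a_j\downarrow\gamma$ and $a_j-a_{j+1}=\Delta(u_j)$.

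For $a_{j+1}\le x<a_j$, let $u(x)=u_j$. For $a_1\le x\le B$, let $u(x)=n_0$. Define

$$G(x)=g(u(x)),\qquad N(x)=\text{the step at which }u(x)\text{ is expanded}.$$

Both functions are non-increasing in $x$. Every node expanded after step $N(x)$ has average at most $x$, and $Z_{i+1}>x$ for all $i<N(x)$. Moreover,

$$|f_x(u(x))|\le B,\qquad W_x^-(u(x))\le B.\tag{6}$$

The first bound follows from (5). The second follows from the first, because $f_x\ge0$ on the backbone below $u(x)$. Finally, (2) and (6) imply that almost surely

$$(a_j-\gamma)g_j\to\infty,\qquad\varepsilon\,G(\gamma+\varepsilon)\to\infty\ \text{ as }\varepsilon\downarrow0.\tag{7}$$

### 4.2 The Depth of the Commitments

We now show that $G(x)$ is $1/m(x)$ on the logarithmic scale. For the lower bound, we compare the drops of $a$ with those of $a^{(k)}$. Along the backbone the two sums nearly agree. In expectation they differ by an amount governed by $\Lambda$.

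**Proposition 8 (Depth lower bound).** Almost surely, $\liminf_{x\downarrow\gamma}\ln G(x)/K(x)\ge1$.

*Proof.* Fix $k\ge10B$ and let $\lambda=1-B/k\ge0.9$.

*Step 1: a bound along the backbone.* Let $y_l=a_l-k/g_l$ and $y_l^*=\sup_{j\ge l}y_j$. Both sequences tend to $\gamma$. Let $v$ be a backbone node strictly below $u_l$, and let $u_j$ be the first commitment at or below $v$. Then $a(v)\le a_j$ and $g(v)\le g_j$, so $a^{(k)}(v)\le y_j\le y_{l+1}^*$. Therefore
$$\Delta_k(u_l)\ge(y_l-y_{l+1}^*)^+=y_l^*-y_{l+1}^*.$$
Summing over $l\ge j$ gives
$$\sum_{l\ge j}\big(\Delta(u_l)-\Delta_k(u_l)\big)\le a_j-y_j^*\le\frac k{g_j}.\tag{8}$$
All terms on the left are non-negative.

*Step 2: a bound in expectation.* For a node $n$ with average $a$ and path loss $g$, let
$$\rho(n)=1-\frac{m(a-k/g)}{m(a-B/g)}\in[0,1],$$
with $0/0=0$. Let $\mathbb E_i$ denote expectation given everything seen when $v_i$ is chosen. By (5) and freshness, $\mathbb E_i\Delta_k(v_i)\le(1-\rho(v_i))\,\mathbb E_i\Delta(v_i)$. Equivalently,
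$$\mathbb E_i\big[\rho(v_i)\Delta(v_i)\big]\le\mathbb E_i\big[\Delta(v_i)-\Delta_k(v_i)\big].\tag{9}$$

Define
$$\alpha_j=\rho(u_j)\Delta(u_j)g_j/k\in[0,1-\lambda],\qquad w_1=1,\qquad w_{j+1}=w_j(1+\lambda\alpha_j).$$
Let $\bar w_j=\min\{w_j,w_{\max}\}$ for a constant $w_{\max}\ge1$. Then $0\le\bar w_{j+1}-\bar w_j\le\lambda\bar w_j\alpha_j$.

We may use these weights in (9), although commitments are defined by the future. If $v_i$ is a commitment, the earlier commitments are exactly the nodes $v_{i'}$ with $i'<i$ whose average exceeds those of $v_{i'+1},\dots,v_i$. The weight $w_j$ is a function of $(a_l,g_l)_{l\le j}$. So there is a bounded non-negative weight, known when $v_i$ is chosen, that equals $\bar w_j$ whenever $v_i=u_j$. If $v_i$ is not a commitment, both random variables in (9) vanish.

Let $\Phi=\mathbb E\sum_j\bar w_j\alpha_j/g_j$. It is finite because the drops sum to at most $B$. Sum the weighted form of (9) over $i$, and then sum by parts using (8):
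$$\Phi\le\frac1k\,\mathbb E\sum_j\bar w_j\big(\Delta(u_j)-\Delta_k(u_j)\big)\le1+\mathbb E\sum_j\frac{\bar w_{j+1}-\bar w_j}{g_{j+1}}\le1+\lambda\Phi.$$
Thus $\Phi\le1/(1-\lambda)$. Letting $w_{\max}\to\infty$ shows that $\sum_j(w_{j+1}-w_j)/g_j<\infty$ almost surely. Since $g_j$ increases, $w_{j+1}=O(g_j)$. As $\ln(1+\lambda\alpha_l)\ge\lambda^2\alpha_l$, we obtain
$$\lambda^2\sum_{l\le j}\alpha_l\le\ln g_j+O(1).\tag{10}$$
For the rest of the proof, constants may depend on $k$ and on the realized tree.

*Step 3: an integral form.* Let $J_l=[y_l-\Delta(u_l),\,y_l]$. Its points lie within $(k+B)/g_l$ of $a_l$. By (7), there is $l_0$ such that for $l\ge l_0$, every point $\gamma+t\in J_l$ has $t>0$ and $a_l\le\gamma+6t/5<B$. For such a point, $g_l\ge G(\gamma+6t/5)$.

Convexity gives $m(a_l-B/g_l)\ge m(y_l)\big(1+\Lambda(y_l)\lambda k/g_l\big)$. By (4), $1/\Lambda(y_l)\le1/\Lambda(\gamma+t)+B/g_l$. Together these yield
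$$\rho(u_l)\ge\frac{\lambda k/g_l}{1/\Lambda(y_l)+\lambda k/g_l}\ge\frac{\lambda k}{g_l}\,\omega(t),$$
where
$$\omega(t)=\Big(\frac1{\Lambda(\gamma+t)}+\frac k{G(\gamma+6t/5)}\Big)^{-1}.$$
Hence $\alpha_l\ge\lambda\int_{J_l-\gamma}\omega(t)\,dt$.

The top of $J_{l+1}$ is at least the bottom of $J_l$, and the bottom of $J_j$ is below $a_{j+1}$. So $J_{l_0},\dots,J_j$ cover $[a_{j+1},y_{l_0}]$. Put $\varepsilon_0=y_{l_0}-\gamma$. By (10), there is a constant $C_0$ such that for all $\varepsilon\le\varepsilon_0$,
$$\ln G(\gamma+\varepsilon)\ge F(\varepsilon):=\lambda^3\int_\varepsilon^{\varepsilon_0}\omega(t)\,dt-C_0.\tag{11}$$

*Step 4: the term $k/G$ is negligible.* By Lemma 3(e) and (7), $t\,\omega(t)\to\infty$. Therefore $F(\varepsilon)/\ln(1/\varepsilon)\to\infty$.

Let $\varepsilon_i=(5/6)^{3i}\varepsilon_0$, $F_i=F(\varepsilon_i)$ and $K_i=K(\gamma+\varepsilon_i)$. For $t\le5\varepsilon_i/6$, (11) gives $G(\gamma+6t/5)\ge e^{F_i}$. For large $i$, consider the interval $[\varepsilon_{i+1},\,6\varepsilon_{i+1}/5]$. There are two cases.

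- Suppose that $\Lambda(\gamma+t)\le e^{F_i}$ on the whole interval. Then $\omega(t)\ge\Lambda(\gamma+t)/(1+k)$ there. Since $\Lambda=-K'$, Lemma 3(a) gives $F_{i+1}\ge c_0K_{i+1}$ for a constant $c_0>0$.
- Otherwise, $\Lambda(\gamma+t_0)>e^{F_i}$ at some $t_0$ in the interval. By (4), $1/\omega(t)\le(1+k)e^{-F_i}+t-t_0$ on $[t_0,\,5\varepsilon_i/6]$. This range has length at least $5\varepsilon_i/36$, so
$$F_{i+1}-F_i\ge\lambda^3\big(F_i-\ln(1/\varepsilon_i)-O(1)\big)\ge F_i/2.$$

Thus $F_{i+1}\ge\min\{c_0K_{i+1},\,3F_i/2\}$. Since $K_{i+1}/K_i\to(6/5)^{3/2}<3/2$, it follows that $\liminf F_i/K_i>0$.

By (11), we now have $\ln G(\gamma+6t/5)=\Omega(K(\gamma+t))$, whereas $\ln\Lambda(\gamma+t)=o(K(\gamma+t))$. Hence $\omega(t)\sim\Lambda(\gamma+t)$, and so $F(\varepsilon)\sim\lambda^3K(\gamma+\varepsilon)$. Letting $k\to\infty$ through the integers completes the proof. ∎

For the upper bound we cut the run into short periods. In each period we compare the margins at two nearby slopes.

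**Proposition 9 (Depth and time upper bounds).** Fix $r>0$. Then w.h.p.
$$G(x_r)\le D^{r+o(1)},\qquad N(x_r)\le D^{2r+o(1)}.$$
Moreover, fix $\delta\in(0,1)$, and let $\zeta=D^{-\delta}$ and $z_j=(\gamma+B)/2-j\zeta$. Then w.h.p., uniformly over $j\ge0$ with $z_j>x_r$,
$$G(z_{j+1})\le(1+o(1))\big(G(z_j)+D^{4\delta}\big).\tag{12}$$

*Proof.* Let $J=O(1/\zeta)$ be the first index with $z_J\le x_r$. Then $K(z_{J+1})=(r+o(1))\ln D$. Fix an integer $p\ge1$. By a union bound, w.h.p. the conclusion of Lemma 4 holds for all slopes $z_{-p},\dots,z_J$ and all integers $M\ge D^{r+2}$ at once. We use it with $M=\max\{N(z_J),\lceil D^{r+2}\rceil\}$ and the corresponding error $\mathcal E$.

Write $G_j=G(z_j)$, and let $I_j=[N(z_j),N(z_{j+1}))$ for $0\le j<J$. Apply Lemma 3(c) at slope $z_{j-p}$ to the path from $u(z_j)$ to $u(z_{j+1})$. With (6), this gives
$$(p+1)\zeta G_{j+1}-p\zeta G_j-3B\le S_{z_{j-p}}(I_j)\le(1+\zeta)|I_j|\,m(z_{j-p-1})+\mathcal E.$$

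The first step of $I_j$ contributes at most $B$ to $S_{z_{j+1}}(I_j)$. The drops at the other steps sum to at most $\zeta$, and they occur at ancestors of $u(z_{j+1})$. So Lemma 7(b) gives
$$(1-\zeta)|I_j|\,m(z_{j+2})-\mathcal E\le S_{z_{j+1}}(I_j)\le\zeta G_{j+1}+B.$$

Let
$$R_j=\frac{(1+\zeta)\,m(z_{j-p-1})}{(1-\zeta)\,m(z_{j+2})}\ge1.$$
By Lemma 3(e), $\Lambda\le D^{o(1)}$ on $[z_{J+1},z_{-p-1}]$. Hence $R_j=1+o(1)$ uniformly in $j$. Eliminating $|I_j|$ gives $(p+1-R_j)G_{j+1}\le pG_j+O(\mathcal E/\zeta)$, and therefore
$$G_{j+1}\le R_j^{(1+o(1))/p}\big(G_j+O(\mathcal E/\zeta)\big).\tag{13}$$

By telescoping, $\sum_j\ln R_j\le(p+3)K(z_{J+1})+O(1)$. The variable $G_0$ is finite and does not depend on $D$. Iterating (13) therefore gives
$$G_J\le D^{(1+3/p)r+4\delta+o(1)}\ln^2M.$$

All the drops sum to at most $B$, so Lemma 7(b) also gives $S_{z_J}([1,N(z_J)))\le BG_J$. By Lemma 4,
$$N(z_J)\le D^{r+o(1)}(G_J+\mathcal E)\le D^{(2+3/p)r+4\delta+o(1)}\ln^2M.$$
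Thus $M/\ln^2M\le D^{O(1)}$, and so $\ln M=O(\ln D)$. Now (13) implies (12). The other two claims follow by taking $p$ large and $\delta$ small. ∎

Propositions 8 and 9 together show that, for each fixed $r>0$,

$$G(x_r)=D^{r+o(1)}\quad\text{w.h.p.}\tag{14}$$

### 4.3 A Quadratic Search Loss

We can now prove the main result.

**Theorem 10 (PHS\* is quadratic).** Under Assumption 1, fix $0\le r<1$. On $\mathcal P(D,r)$, w.h.p. PHS\* returns a solution $n^*$ with

$$L(\mathrm{PHS}^*,n^*)=D^{2+o(1)}\qquad\text{and}\qquad a(n^*)=\gamma+(1+o(1))\frac{\kappa^2}{\ln^2D}.$$

*Proof.* *Upper bound.* Fix $r<r_1<1<r_2$. By (14), w.h.p. $G(x_{r_1})<D+1<G(x_{r_2})$. The backbone node of depth $D$ is then expanded after step $N(x_{r_1})$. Its average is at most $x_{r_1}<x_r$, so it is a solution. It is expanded before step $N(x_{r_2})\le D^{2r_2+o(1)}$. Let $r_2\downarrow1$.

*Lower bound.* Let $\delta$ be the reciprocal of a large integer. In the first $D^{3\delta}$ steps, the depth is at most $D^{3\delta}$. Now take $\sigma\in\{4\delta,5\delta,\dots,2-4\delta\}$ and consider the steps $D^{\sigma-\delta}<i\le D^\sigma$. By Proposition 9, w.h.p. they all come after step
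$$N(x_{\sigma/2-\delta})\le D^{\sigma-2\delta+o(1)}.$$
Hence $a(v_i)\le x_{\sigma/2-\delta}$ at these steps, and Lemma 5 gives
$$g(v_i)\le D^{\sigma/2+\delta+o(1)}\le D^{1-\delta+o(1)}.$$
There are finitely many values of $\sigma$. So w.h.p. no node of depth $D$ is expanded in the first $D^{2-4\delta}$ steps. During these steps, the run on the cut tree coincides with the infinite run.

*Average of the solution.* We have shown that $n^*$ appears at a step $D^{2+o(1)}$ of the infinite run. For each fixed $r_1<1$ this is after step $N(x_{r_1})$, so $a(n^*)\le x_{r_1}$. For each fixed $r_2>1$, Lemma 5 with $2<\sigma<1+r_2$ gives $a(n^*)>x_{r_2}$. ∎

For $r=0$, any descent reaches a solution in $D+1$ expansions, and the heuristic is perfect. PHS\* still needs $D^{2-o(1)}$ expansions. It spends them on finding a more probable leaf, and it does so with the best possible exponent.

**Corollary 11 (Optimality for the leaf returned).** In the setting of Theorem 10, any search algorithm needs $D^{2-o(1)}$ expansions w.h.p. to reach a leaf at least as probable as $n^*$.

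*Proof.* For each fixed $r_1<1$, w.h.p. every such leaf solves $\mathcal P(D,r_1)$. Apply Proposition 6. ∎

For comparison, $\kappa^2/\ln^2D$ is the asymptotic excess cost per step of a beam search of width $D$, as Bérard and Gouéré (2010) proved for binary trees with i.i.d. steps. PHS\* attains it without a width parameter.

Theorem 1 of Orseau and Lelis (2021) cannot detect this behavior. Its bound is at least the number of nodes $n$ with $\varphi^+(n)\le\varphi^+(n^*)$, where $\varphi^+(n)$ is the largest value on the path to $n$. W.h.p. $n^*$ descends from $u_1$, so this count includes every node whose path has all its averages at most $a_1$. The backbone node of depth $\lfloor D/2\rfloor$ is such a node, and it has $f_{a_1}\ge(a_1-a_2)D/2$. So its descendants within $(a_1-a_2)D/(2B)$ levels are all counted, and the bound is exponential in $D$. The speedup comes from the decrease of $\varphi$ along paths, which $\varphi^+$ discards.

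### 4.4 Harder Thresholds

When $r>1$, a polynomial loss is still possible by Proposition 6. PHS\*, however, commits to a subtree that contains no solution.

**Theorem 12 (Lower bound beyond the threshold).** Under Assumption 1, fix $r>1$. On $\mathcal P(D,r)$, w.h.p. PHS\* expands $\exp(D^{1-o(1)})$ nodes.

*Proof.* The size of the tree gives the upper bound. For the lower bound, fix $\tau\in(1/r^2,1)$ and $\delta\in(0,1/4)$. Use the grid of Proposition 9 down to $x_2$, with $\zeta=D^{-\delta}$. All claims below hold w.h.p.

By (14), $G(x_2)>D$. Let $x$ be the first grid point with $G(x)\ge\tau D$. Two applications of (12) show that $G(x)$ and $G(x-\zeta)$ are both $(\tau+o(1))D$. By (14), $x>x_{r_2}$ for each fixed $r_2>1$. Hence
$$x-\gamma\ge(1-o(1))\kappa^2/\ln^2D,\qquad N(x)\le D^{2+o(1)}.$$
By Lemma 5, no solution is expanded up to step $N(x)$. So the run on the cut tree expands $u=u(x)$.

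We claim that no solution descends from $u$. By (6),
$$c(u)-\gamma g(u)\ge(x-\gamma)G(x)-B\ge(\tau-o(1))\kappa^2D/\ln^2D.$$
Apply (3) to the subtrees of the first $D^3$ expanded nodes, using freshness and a union bound. It shows that every descendant $n$ of $u$ satisfies
$$c(n)-\gamma g(n)\ge c(u)-\gamma g(u)-O(\ln D).$$
A solution must have $c(n)-\gamma g(n)\le\kappa^2(D+1)/(r\ln D)^2$. Since $\tau>1/r^2$, the claim follows.

When $u$ is expanded, all other queued nodes have average at least $a(u)>x$. Before leaving the subtree of $u$, PHS\* must therefore expand every node of the cut tree that is reachable from $u$ through averages at most $x$.

Let $v$ be the child of $u(x-\zeta)$ on the backbone. It is such a node, and it has depth $(\tau+o(1))D$. Since $a(v)\le x-\zeta$, we have $f_x(v)\ge\zeta\tau D$. Each step down lowers $f_x$ by at most $B$. So all descendants of $v$ within $\lfloor\zeta\tau D/B\rfloor=o(D)$ levels must be expanded. There are at least $b^{\lfloor\tau D^{1-\delta}/B\rfloor}$ of them, and $\delta$ is arbitrarily small. ∎

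## 5 Conclusion

On random policy trees with an exact depth heuristic, the extrapolation in PHS\* reduces an exponential search loss to $D^{2+o(1)}$ for every difficulty $r<1$. This exponent is optimal for the probability of the leaf returned. However, PHS\* does not adapt to what the problem requires. It loses a factor $D^{1-r+o(1)}$ against the best algorithm when $r<1$, and it is nearly exponential when $r>1$. Interleaving polylogarithmically many fixed extrapolation rates avoids both losses.

Our results are asymptotic, and they leave the case $r=1$ open. They do not cover inexact heuristics, policies correlated across nodes, or repeated states, so they do not by themselves explain the performance of PHS\* on puzzles. A natural next question is how much error in the heuristic the quadratic bound can tolerate.
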